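# Faster Fake Gaussian Multiplication, and Its Optimal Cost When $m\ge d^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the cost of multiplying by a Gaussian matrix remains when only the distribution of the product matters? Let $X$ be an $n\times d$ matrix and let $G$ be an $m\times n$ matrix of independent standard Gaussians. We give an algorithm, in exact real arithmetic, whose output is within total variation distance $\delta$ of $GX$. Its running time is
$$\tilde O\big(\mathrm{nnz}(X)+\sqrt m\,d^{1+\omega/2}+(m+d)d^{\omega-1}\big),$$
with polylogarithmic dependence on $1/\delta$. For $m=d$ the additive term is $O(d^{2.69})$. For $m\ge d^2$ it is the cost of one $m\times d\times d$ matrix product, as though $X$ had only $d$ rows. We show that every algebraic algorithm with error below 1 needs, in the worst case, at least half the tensor rank of such a product. This determines the exponent of the additive term for $m=d^\alpha$ with $\alpha\ge2$. The algorithm is not oblivious: it makes polylogarithmically many passes over $X$. It writes the error of a CountSketch as the trace of an implicit matrix, and estimates that trace with noise that is Gaussian up to negligible total variation error.

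## 1 Introduction

The Gaussian sketch $GX$ is the best understood way to compress a tall matrix, since its rows are independent samples from $N(0,X^TX)$. It is also slow. Direct multiplication takes $m\cdot\mathrm{nnz}(X)$ operations, and forming $X^TX$ takes $d\cdot \mathrm{nnz}(X)$ or $nd^{\omega-1}$. Sparse sketches are much faster, but each property of the Gaussian sketch must be proved again for them, and some properties fail.

Kapralov, Potluru and Woodruff [KPW16] proposed to *fake* the product: output a matrix whose distribution is close to that of $GX$ in total variation. Every guarantee for $GX$ then transfers at once. Their algorithm applies a CountSketch with $B$ rows and then a Gaussian matrix, and it runs in time $O(\mathrm{nnz}(X))+\mathrm{poly}(m,d)$. This leaves the question of how small the additive term can be. The natural target is the time needed when $X$ is already $d\times d$.

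### 1.1 Our Results

We count exact arithmetic operations, square roots, comparisons, and draws of Gaussian or uniform random variables. Let $\omega\in(2,3]$ be such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations; one may take $\omega=2.372$ [ADV+25]. Let $\mathrm{MM}(a,b,c)$ be the cost of a matrix product whose three dimensions are $a,b,c$ in any order. The notation $\tilde O$ hides polylogarithmic factors in the dimensions and in $1/\delta$.

**A faster algorithm.**

**Theorem 1.** *Let $X\in\mathbb R^{n\times d}$ have at most $r$ nonzeros in each row, let $m\ge1$ and $\delta\in(0,1/2)$, and let $B\ge m+d$ be an integer. There is a randomized algorithm whose output is within total variation distance $\delta$ of $GX$, and which runs in time*
$$\tilde O\Big(\mathrm{nnz}(X)+\frac{r\,m\,d^2}{B}+\mathrm{MM}\big(B,d,\min(m,d)\big)+d^\omega\Big).$$

**Corollary 2.** *The same guarantee can be achieved in the following times.*

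1. *For all $X$ and $m$: $\ \tilde O\big(\mathrm{nnz}(X)+\sqrt m\,d^2\min(m,d)^{\omega/2-1}+(m+d)d^{\omega-1}\big)$.*
2. *For all $X$ and $m\ge d^2$: $\ \tilde O\big(\mathrm{nnz}(X)+\mathrm{MM}(m,d,d)\big)$.*
3. *For all $m$, provided $\mathrm{nnz}(X)\ge rd^2$: $\ \tilde O\big(\mathrm{nnz}(X)+(m+d)d^{\omega-1}\big)$.*

*Proof.* Let $p=\min(m,d)$, so that $\mathrm{MM}(B,d,p)=O(Bdp^{\omega-2})$. For (1) use $r\le d$ and $B=m+d+\lceil\sqrt m\,d\,p^{1-\omega/2}\rceil$. For (2) and (3) take $B=m+d$. In (2), note that $d^3\le md\le\mathrm{MM}(m,d,d)$. ∎

The table compares additive terms, up to logarithmic factors.

| Method | Additive term for $m\ge d$ | At $m=d$ | Output is close to |
|---|---|---|---|
| CountGauss with $B\approx md^2$ [KPW16] | $\mathrm{MM}(m,md^2,d)$ | $d^{\omega+2}$ | $GX$, for constant $\delta$ |
| LESS embeddings [Der23] | $md^2$ | $d^3$ | a sub-Gaussian design |
| Corollary 2 | $\sqrt m\,d^{1+\omega/2}+md^{\omega-1}$ | $d^{(\omega+3)/2}$ | $GX$, for any $\delta$ |

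Theorem 1 of [KPW16] states that $B=\tilde O(d^2\sqrt m)$ already suffices for CountGauss, which would give the additive term $m^{1.5}d^3$. Its proof treats the output rows as independent, although they share one CountSketch, and the statement fails (Appendix A.3). The table therefore lists the weaker theorem of that paper. Our bound improves on both.

**A lower bound.** An *algebraic algorithm* may use arithmetic, analytic functions of one variable, continuous random inputs and arbitrary branching. Section 4 gives the definition, which includes our algorithm.

**Theorem 3.** *Suppose that for every input $X=[I_d\ \ M]$ with $M\in\mathbb R^{d\times d}$, the output of an algebraic algorithm is at total variation distance less than $1$ from $GX$. If the algorithm always makes at most $s$ nonlinear operations, then the $m\times d\times d$ matrix multiplication tensor has rank at most $2s$.*

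For $m=\lceil d^\alpha\rceil$, this rank and $\mathrm{MM}(m,d,d)$ agree up to a factor $d^{o(1)}$ [LR83]. So for every fixed $\alpha\ge2$, the additive term in Corollary 2(2) has the optimal exponent, whatever the exponents of matrix multiplication turn out to be.

For smaller $m$ a gap remains. At $m=d$ the exponent lies between that of square matrix multiplication and $(\omega+3)/2$. Also, unlike CountGauss, our algorithm is not a fixed linear map applied to $X$.

**Techniques.** We first reduce the task to *noisy products*: given a matrix $V$, output $X^TXV$ plus Gaussian noise, in preconditioned coordinates. A CountSketch estimates this product with small enough variance in every direction. Its error is not Gaussian, however, and adding independent noise of comparable size does not hide it.

We express this error as the trace of an implicit matrix $\mathcal L$ that depends linearly on a test direction. The rows of $\mathcal L$ sum to zero. This removes the interaction of each row of $X$ with itself, which would be too large to treat as noise and too costly to compute. We then use $e^{\mathrm{Tr}\,\mathcal L}=\det e^{\mathcal L}$, and write a close approximation of the determinant as a Gaussian integral. The result is a Gibbs sampler that needs only matrix–vector products with $\mathcal L$. We arrange that it always starts at stationarity.

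## 2 Other Related Work

Dereziński [Der23] showed that sketches sparsified by leverage scores are close in total variation to sub-Gaussian designs, which need not be Gaussian. Li and Woodruff [LW21] studied when a product of dense Gaussian matrices is close to a Gaussian matrix. Pillai, Smith and Vaikuntanathan [PSV26] study Kac's walk as a fast substitute for a random rotation. Musco and Woodruff [MW17] use the transform of [KPW16] as a subroutine.

Chen, Chewi, Daskalakis and Rakhlin [CCDR26] obtain high-accuracy samplers from unbiased stochastic gradients. Their cost grows with the *total* variance of the estimator, which here would be of order $md^2/B$. Lemma 7 below uses extra structure to pay only for operator norms.

The representation of a determinant by auxiliary Gaussian variables comes from lattice field theory. It appears in the pseudofermions of Weingarten and Petcher [WP81], and in Lüscher's multiboson method [Lüs94], which combines it with polynomial approximation. Our sampler is a variant of that idea. Contraction through Talagrand's inequality, Borell's argument for log-concave tails [Bor74], and decoupling are standard tools. The lower bound adapts Strassen's second-order expansion of a computation [Str73].

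## 3 Proof of Theorem 1

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. We use the total variation distance $D_{TV}$, the Kullback–Leibler divergence $D_{KL}$, and Pinsker's inequality $D_{TV}\le\sqrt{D_{KL}/2}$.

Let $\Lambda=\log(nB/\delta)$, and write $a\lesssim b$ for $a\le C\Lambda^Cb$. Such a bound holds *with high probability* (w.h.p.) if, for any prescribed constant $c$, some constant $C$ makes its failure probability at most $e^{-c\Lambda}$. Union bounds over polynomially many events are therefore harmless.

**Claim 4.** *If $Y\sim N(a,I_D)$ and $\|\Delta\|\le\eta\le1/2$, then $D_{TV}(Y,(I-\Delta)Y)\le\eta(\|a\|+\sqrt D)$.*

**Theorem 5** (Tropp [Tro12]).

1. *Let $Y=\sum_i\gamma_iA_i$, where the $A_i$ are fixed $p\times q$ matrices and the $\gamma_i$ are independent standard Gaussians or uniform signs. With $v=\max(\|\mathbf EYY^T\|,\|\mathbf EY^TY\|)$, one has $\Pr[\|Y\|\ge t]\le(p+q)e^{-t^2/2v}$.*
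2. *Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $a$. Then $\Pr[\|Y\|\ge t]\le p\,2^{-t/a}$ for $t\ge2e\|\mathbf EY\|$.*

The algorithm begins with standard preconditioning. The next lemma and Claim 4 are proved in the appendix.

**Lemma 6.** *Let $d_0=\mathrm{rank}(X)$. In time $\tilde O(\mathrm{nnz}(X)+d^\omega)$, with probability at least $1-\delta/4$, one can find $R\in\mathbb R^{d\times d_0}$, $R'\in\mathbb R^{d_0\times d}$ and numbers $\ell_j$ with the following properties. Writing $x_j^T$ for the rows of $X$, $z_j=R^Tx_j$ and $A=\sum_jz_jz_j^T$,*
$$X=XRR',\qquad\|A-I\|\le\tfrac14,\qquad\|z_j\|^2\le\ell_j\le2\|z_j\|^2 .$$

The algorithm never forms $A$ or the vectors $z_j$.

Let $\mathcal L$ be a linear map from $\mathbb R^D$ to symmetric $k\times k$ matrices. A *query* to $\mathcal L$ returns either $\mathcal L(w)v$ for given $w,v$, or the gradient of $w\mapsto v'^T\mathcal L(w)v$ for given $v,v'$. We call $\mathcal L$ *$\beta$-bounded* if
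$$\|\mathcal L(w)\|_F\le\beta\|w\|\ \text{ for all }w,\qquad\text{and}\qquad\|\mathbf E\,\mathcal L(g)^2\|\le\beta^2\ \text{ for }g\sim N(0,I_D).\tag{1}$$
The proof rests on the following two lemmas.

**Lemma 7** (traces with Gaussian noise). *Let $\mathcal L$ be $\beta$-bounded for a known $\beta\ge1$, and define $\mu\in\mathbb R^D$ by $\langle\mu,w\rangle=\mathrm{Tr}\,\mathcal L(w)$. For every $\epsilon\in(0,1)$, one can sample within total variation distance $\epsilon$ of $N(\mu,I_D)$ using $O(\beta^2\log^6(2\beta Dk/\epsilon))$ queries and $(D+k)\cdot\mathrm{poly}(\beta,\log(2Dk/\epsilon))$ further operations.*

Call $V\in\mathbb R^{d_0\times m}$ *typical* if $\|V\|^2\lesssim m+d$ and $\|V^Tz_j\|^2\lesssim m\|z_j\|^2$ for all $j$. Put
$$\mathcal T=\mathrm{nnz}(X)+rmd^2/B+\mathrm{MM}(B,d,\min(m,d)).$$

**Lemma 8** (the CountSketch error is a trace). *Assume the conclusion of Lemma 6, and fix a typical $V$. In time $O(\mathcal T)$ one can construct a random matrix $\mu_0$ and a random linear map $\mathcal L$ on $(\mathbb R^{d_0\times m},\|\cdot\|_F)$, with $k=O(\mathcal T)$, such that:*

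1. *$2\langle AV,w\rangle=\langle\mu_0,w\rangle+\mathrm{Tr}\,\mathcal L(w)$ for all $w$;*
2. *each query to $\mathcal L$ takes time $O(\mathcal T)$;*
3. *w.h.p. $\mathcal L$ is $\beta$-bounded with $\beta\lesssim1$.*

We first deduce the theorem from these lemmas.

**Proof of Theorem 1.** Apply Lemma 6 and put $\Theta=2(A-I)$, so that $\|\Theta\|\le1/2$. Consider the ideal process
$$V_{i+1}=\Theta V_i+\Xi_i,$$
where $V_0,\Xi_0,\Xi_1,\dots$ are independent $d_0\times m$ standard Gaussian matrices. For $t=\lceil\log_2(md/\delta)\rceil+1$, let
$$Y=\tfrac12\,(V_t+V_{t+1}-V_{t+2}-V_{t+3}).$$

The columns of $V_t$ are independent, with covariance $(I-\Theta^{2t+2})(I-\Theta^2)^{-1}$. By Claim 4, replacing this by the stationary covariance $(I-\Theta^2)^{-1}$ costs at most $4^{-t}\sqrt{md}\le\delta/4$ in total variation. At stationarity, the covariance of a column at lag $i$ is $\Theta^i(I-\Theta^2)^{-1}$. The columns of $Y$ are then independent centered Gaussians with covariance
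$$\big(I+\tfrac12\Theta-\Theta^2-\tfrac12\Theta^3\big)(I-\Theta^2)^{-1}=I+\tfrac12\Theta=A .$$
Hence $Y^TR'$ has the law of $GXRR'=GX$.

It remains to simulate the $t+3$ steps. The columns of each $V_i$ have covariance at most $\frac43I$, so $V_i$ is typical w.h.p. by Theorem 5(1). Apply Lemma 8 to $V_i$ with fresh randomness. The vector $\mu$ of Lemma 7 is then $2AV_i-\mu_0$. Draw the sample given by Lemma 7 and add $\mu_0-2V_i$. This simulates one step, and the constants can be chosen so that its expected error under the ideal process is at most $\delta/(2(t+3))$.

Coupling the steps one at a time, and adding the failure probability of Lemma 6, gives total error at most $\delta$. There are $\tilde O(1)$ queries, and the product $Y^TR'$ takes time $O(\mathcal T)$. ∎

**Organization.** Section 3.1 sets up the CountSketch and records its typical behavior. Section 3.2 proves Lemma 8. Section 3.3 analyzes an ideal Gibbs sampler, Section 3.4 implements it with queries, and Section 3.5 proves Lemma 7.

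### 3.1 Typical CountSketch matrices

Discard the zero rows of $X$, and let $\tau=\min\{d/B,\ B/(md)\}$. Since $B\ge m+d$,
$$\frac1B\le\tau\le\frac dB\le1,\qquad\frac{m+d}B\le2m\tau,\qquad\frac{m\tau d}{B}\le1.\tag{2}$$

Call row $j$ *heavy* if $\ell_j>d/B$. Since $\sum_j\ell_j\le3d$, at most $3B$ rows are heavy. Let $A_H$ be their contribution to $A$.

Replace every other row $x_j$ by $c_j=\lceil\ell_j/\tau\rceil$ copies of $x_j/\sqrt{c_j}$, which leaves $A$ unchanged. If $\tau=d/B$, no rows are added. Otherwise at most $3md^2/B$ are added. Call the resulting rows *light*, renumber them $1,\dots,k$, and let $X_L$ be their matrix. Then
$$k\le\mathrm{nnz}(X_L)=O(\mathcal T),\qquad\|z_j\|^2\le\tau,\qquad\|V^Tz_j\|^2\lesssim m\|z_j\|^2 .$$

Let $S\in\mathbb R^{B\times k}$ be a CountSketch. Its column $j$ is $\sigma_je_{h(j)}$, where the signs $\sigma_j$ and the buckets $h(j)$ are independent and uniform. Let $Z_b$ be the matrix whose rows are the $z_j^T$ with $h(j)=b$, and let $s_b=\sum_{h(j)=b}\sigma_jz_j$.

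**Claim 9.** *W.h.p. $\|\sum_bs_bs_b^T\|\lesssim1$, and every bucket $b$ satisfies*
$$\|Z_b\|^2\lesssim\tau,\qquad\|Z_bV\|^2\lesssim m\tau,$$
$$\|Z_b\|_F^2+\|s_b\|^2\lesssim\frac dB,\qquad\|Z_bV\|_F^2+\|V^Ts_b\|^2\lesssim\frac{md}B .$$
*The same holds, with the same constants, if only a fixed subset of the light rows is used.*

*Proof.* Apply Theorem 5(2) to the sums, over the rows in bucket $b$, of $z_jz_j^T$, of $V^Tz_jz_j^TV$, and of $\|z_j\|^2$. The three expectations have norms $\lesssim1/B$, $(m+d)/B$ and $d/B$. The summands have norms $\lesssim\tau$, $m\tau$ and $\tau$. By (2), this bounds $\|Z_b\|^2$, $\|Z_bV\|^2$ and $\|Z_b\|_F^2$. Typicality gives $\|Z_bV\|_F^2\lesssim m\|Z_b\|_F^2$.

Now fix $h$ and apply Theorem 5(1) to $s_b$, to $V^Ts_b$, and to $\sum_j\sigma_je_{h(j)}z_j^T$. The variance parameters are at most $\|Z_b\|_F^2$, $\|Z_bV\|_F^2$ and $\max(\|A\|,\max_b\|Z_b\|_F^2)$ respectively. This gives the remaining bounds. ∎

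### 3.2 Proof of Lemma 8

For $w\in\mathbb R^{d_0\times m}$ put $Q=Vw^T+wV^T$. With $\mathbf 1$ the all-ones vector, define
$$F(w)_{jl}=(S^TS)_{jl}\;z_j^TQz_l,\qquad\mathcal L(w)=F(w)-\mathrm{diag}(F(w)\mathbf 1),$$
$$\mu_0=2\Big(A_H+\sum_bs_bs_b^T\Big)V.$$
The diagonal entries of $F(w)$ cancel, so
$$\mathcal L(w)=\sum_{j\ne l}(S^TS)_{jl}\,(z_j^TQz_l)\;e_j(e_l-e_j)^T.\tag{3}$$

**Part 1.** By (3),
$$\mathrm{Tr}\,\mathcal L(w)=-\sum_{j\ne l}(S^TS)_{jl}\,z_j^TQz_l=\Big\langle Q,\ \sum_{j\le k}z_jz_j^T-\sum_bs_bs_b^T\Big\rangle=\langle2AV-\mu_0,w\rangle .$$

**Part 2.** For $v\in\mathbb R^k$, the $B\times d$ matrix $\Phi(v)=S\,\mathrm{diag}(v)X_L$ takes time $O(\mathrm{nnz}(X_L)+Bd)$ to compute. Entry $j$ of $F(w)v$ is the inner product of $\sigma_jx_j$ with row $h(j)$ of $\Phi(v)RQR^T$. This computes $\mathcal L(w)v$.

For the second kind of query, let $\circ$ denote the entrywise product. Then
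$$v'^T\mathcal L(w)v=v'^TF(w)v-(v\circ v')^TF(w)\mathbf 1 .$$
The gradient of $v'^TF(w)v$ in $w$ is $R^T\big(\Phi(v')^T\Phi(v)+\Phi(v)^T\Phi(v')\big)RV$.

If $m\le d$, evaluate these expressions by multiplying with $RV$ and $Rw$ first. If $m>d$, form the $d\times d$ factors first. As $B\ge\max(m,d)$, each dense product costs $O(\mathrm{MM}(B,d,\min(m,d)))$. The matrix $\mu_0$ is computed in the same way from $\Phi(\mathbf 1)$ and the heavy rows.

**Part 3, the second condition in (1).** For vectors $z,u$, the linear functional $w\mapsto z^TQu$ has squared norm at most
$$2\|V^Tz\|^2\|u\|^2+2\|z\|^2\|V^Tu\|^2.\tag{4}$$

Let $g$ be a standard Gaussian matrix. Entry $j$ of $F(g)\mathbf 1$ is $\sigma_jz_j^TQs_{h(j)}$. By (4), Claim 9 and (2), its variance is $\lesssim m\tau d/B\le1$.

Up to conjugation by signs, $F(g)$ is block diagonal with blocks $\Gamma_b+\Gamma_b^T$, where $\Gamma_b=Z_bVg^TZ_b^T$. We have
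$$\mathbf E\,\Gamma_b\Gamma_b^T=\|Z_b\|_F^2\;Z_bVV^TZ_b^T,\qquad\mathbf E\,\Gamma_b^T\Gamma_b=\|Z_bV\|_F^2\;Z_bZ_b^T .$$
Both have norm $\lesssim m\tau d/B\le1$. Two uses of $(P_1+P_2)(P_1+P_2)^T\preceq2P_1P_1^T+2P_2P_2^T$ give $\|\mathbf E\,\mathcal L(g)^2\|\lesssim1$.

**Part 3, the first condition in (1).** For $I\subseteq[k]$, let $\mathcal L_I$ be the part of (3) with $j\in I$ and $l\notin I$. Then $\mathcal L=4\,\mathbf E_I\mathcal L_I$ for a uniformly random $I$.

Fix $I$ and condition on the buckets and signs of the rows outside $I$. Let $Z'_b$ and $s'_b$ be formed from those rows, and put $C_b=Z_b'^TZ'_b+s'_bs_b'^T$. Summing the squared entries of $\mathcal L_I(w)$ row by row gives
$$\|\mathcal L_I(w)\|_F^2=\sum_{j\in I}z_j^TQ\,C_{h(j)}\,Qz_j .$$
This is a sum of independent positive semidefinite quadratic forms in $w$.

Assume the conclusion of Claim 9 for the rows outside $I$. By (4), each form has norm at most
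$$\max_b\Big(2\|V^Tz_j\|^2\,\mathrm{Tr}\,C_b+2\|z_j\|^2\,\mathrm{Tr}(V^TC_bV)\Big)\lesssim\frac{m\tau d}B\le1 .$$
The expectation of the sum is at most
$$\frac1B\,\|A\|\,\Big\|\sum_bC_b\Big\|\,\|Q\|_F^2\lesssim\frac{\|V\|^2}B\|w\|_F^2\lesssim\|w\|_F^2 .$$

Let $\|\mathcal L_I\|$ denote the operator norm between the two Frobenius norms. Theorem 5(2) now gives $\|\mathcal L_I\|\le\beta_1$ w.h.p., for some $\beta_1\lesssim1$ that does not depend on $I$. We also always have $\|\mathcal L_I\|\le3k^2\|V\|=e^{O(\Lambda)}$. By convexity, with expectations over both $I$ and $S$,
$$\mathbf E\,(\|\mathcal L\|-4\beta_1)_+\le4\,\mathbf E\,(\|\mathcal L_I\|-\beta_1)_+\le e^{O(\Lambda)}e^{-c\Lambda},$$
where $c$ is as large as we wish. Markov's inequality gives $\|\mathcal L\|\le4\beta_1+1$ w.h.p. ∎

### 3.3 An ideal Gibbs sampler

We turn to Lemma 7. Let $J=\lceil C_1\log(2\beta Dk/\epsilon)\rceil$ for a large absolute constant $C_1$. Replace $\mathcal L$ by the block diagonal map with $\kappa=\lceil(100J\beta)^2\rceil$ copies of $\mathcal L/\kappa$. This leaves $\mu$ unchanged, and it multiplies $k$ and the cost of a query by $\kappa$. So from now on
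$$\mathcal L\text{ is }\beta_0\text{-bounded},\qquad\beta_0=\frac1{100J},\qquad\|\mu\|\le\sqrt k .$$
A quantity is *negligible* if it is at most $2^{-J}(2DkJ)^{O(1)}$, with an absolute exponent. Write $\pi=N(\mu,I_D)$.

**The determinant.** Let $T$ be the $J\times J$ companion matrix with first row $(-(-1)^i/i!)_{i=1}^J$, ones on the subdiagonal, and zeros elsewhere. Then
$$\|T\|\le3,\qquad\|T\|_F^2\le2J,\qquad\det(I-\lambda T)=\sum_{i=0}^J\frac{(-\lambda)^i}{i!}.$$
In particular, $|\log\det(I-\lambda T)+\lambda|\le10^{-J}$ for $|\lambda|\le1/10$.

Fix a *center* $c\in\mathbb R^D$ and define
$$K=\{w:\|\mathcal L(w-c)\|\le\tfrac1{10}\},\qquad K_0=\{w:\|\mathcal L(w-c)\|\le\tfrac1{50}\},$$
$$H(w)=I-T\otimes\mathcal L(w-c),\qquad\varphi(w)=-\log\det H(w).$$
For $w\in K$ we have $\|H(w)^{-1}\|\le3/2$. Diagonalizing $\mathcal L(w-c)$ gives
$$|\varphi(w)-\langle\mu,w-c\rangle|\le k\,10^{-J}\qquad(w\in K).\tag{5}$$

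**The joint law.** Consider the density on $K\times\mathbb R^{kJ}$ proportional to
$$\exp\big(-\tfrac12\|w\|^2-\tfrac12\|H(w)y\|^2\big).$$
Its $w$-marginal $\pi_c$ is proportional to $e^{-\|w\|^2/2+\varphi(w)}$ on $K$. The conditional laws are as follows.

- Given $w$, the vector $y$ has the law $P_w$ of $H(w)^{-1}g$, where $g$ is standard Gaussian.
- Given $y$, the vector $w$ has a Gaussian law $\gamma_y$ conditioned on $K$, because $H(w)y$ is affine in $w$.

A *round* of the ideal sampler draws $y$ given $w$, and then a new $w$ given $y$. It preserves $\pi_c$.

**Claim 10.** *If $c\sim\pi$, then $\mathbf E_c\,D_{TV}(\pi_c,\pi)$ and $\mathbf E_c\,\pi_c(K\setminus K_0)$ are negligible.*

*Proof.* For independent $w,c\sim\pi$ we have $w-c\sim N(0,2I)$. By Theorem 5(1) and (1),
$$\Pr[w\notin K_0]\le2k\exp(-1/(10^4\beta_0^2))=2ke^{-J^2}.$$
By (5), $\pi_c$ is within $O(k10^{-J})$ of $\pi$ conditioned on $K$. Both statements follow. ∎

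**Lemma 11.** *Fix any $c$, let $w_0\sim\pi_c$, and let $\nu_J$ be the law of the state after $J$ rounds given $w_0$. Then $\mathbf E_{w_0}D_{TV}(\nu_J,\pi_c)\le\sqrt D\,2^{-J}$.*

*Proof.* Let $w\in K$, $H=H(w)$ and $U=T\otimes\mathcal L(u)$. By (1), both $\|UH^{-1}\|_F^2$ and $\|H^{-1}U\|_F^2$ are at most
$$\tfrac94\cdot2J\beta_0^2\|u\|^2\le\|u\|^2/16 .$$
The first and second derivatives of $\varphi$ along $u$ are $\mathrm{Tr}(H^{-1}U)$ and $\mathrm{Tr}((H^{-1}U)^2)$. So $\|\nabla^2\varphi\|\le1/16$ on the convex set $K$, and $\pi_c$ is $\frac12$-strongly log-concave.

Talagrand's inequality [OV00] and the Brascamp–Lieb inequality [BL76] therefore give, for every law $\nu$,
$$W_2^2(\nu,\pi_c)\le4D_{KL}(\nu\|\pi_c),\qquad\mathrm{Cov}(\pi_c)\preceq2I.\tag{6}$$
Here $W_2^2$ is the least mean squared distance over couplings.

For $w'=w+u\in K$, the formula for the divergence between Gaussians reads
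$$D_{KL}(P_w\|P_{w'})=\tfrac12\|UH^{-1}\|_F^2+\big[\varphi(w')-\varphi(w)-\langle\nabla\varphi(w),u\rangle\big]\le\tfrac1{16}\|u\|^2 .$$
Suppose that a round takes $\nu$ to $\nu'$. Data processing, and joint convexity of $D_{KL}$ applied to an optimal coupling, give
$$D_{KL}(\nu'\|\pi_c)\le\tfrac1{16}W_2^2(\nu,\pi_c).$$

For the first round, $\nu$ is the point mass at $w_0$, and by (6) the right side has mean at most $D/4$. By (6) again, each later round divides the divergence by at least 4. Pinsker's and Jensen's inequalities finish the proof. ∎

### 3.4 Implementing the sampler

We first show that the conditioning on $K$ can be dropped.

**Claim 12.** *For every nondegenerate Gaussian law $\gamma$, one has $\gamma(\mathbb R^D\setminus K)\le3\,\gamma(K\setminus K_0)/\gamma(K)$.*

*Proof.* Let $q=\gamma(K\setminus K_0)/\gamma(K)$. We may assume $q\le1/3$, so that $\theta:=\gamma(K\setminus K_0)/\gamma(K_0)\le\frac32q\le\frac12$.

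Put $f(w)=50\|\mathcal L(w-c)\|$, which is a seminorm of $w-c$. Then $K_0=\{f\le1\}$ and $K=\{f\le5\}$. For $a=4,8,16,\dots$ let $S_a=\{a<f\le2a\}$. The triangle inequality gives
$$(1-\tfrac2a)K_0+\tfrac2aS_a\subseteq K\setminus K_0 .$$
By log-concavity, $\gamma(K_0)^{1-2/a}\gamma(S_a)^{2/a}\le\theta\gamma(K_0)$, so $\gamma(S_a)\le\theta^{a/2}$. The sets $S_a$ cover the complement of $K$, and $\theta^2+\theta^4+\dots\le\theta$. ∎

**Lemma 13** (a third sample from two). *There is a procedure that takes $(c,w_0)$, makes $O(J^3)$ queries, and returns a vector $w'$ with the following property. If $c$ and $w_0$ are independent samples from $\pi$, then the expected total variation distance between $\pi$ and the law of $w'$ given $(c,w_0)$ is negligible.*

*Proof.* The procedure runs $J$ approximate rounds from $w_0$ with center $c$. By Claim 10 we may assume, at negligible cost, that $w_0\sim\pi_c$ given $c$. The ideal sampler is then stationary, and by Lemma 11 and Claim 10 its output has the required property. By coupling step by step, it suffices to show that each approximation below has negligible expected error under the stationary law.

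*Drawing $y$.* For $w\in K$ put $\Delta=T\otimes\mathcal L(w-c)$, so that $\|\Delta\|\le0.3$. We use
$$\sum_{i<J}\Delta^ig=H(w)^{-1}(I-\Delta^J)g .$$
By Claim 4 the error is at most $0.3^J\sqrt{kJ}$. This takes $O(J^2)$ queries.

*Dropping the conditioning.* Drawing from $\gamma_y$ itself has error $\gamma_y(\mathbb R^D\setminus K)$. At stationarity, the mean of $\gamma_y(K\setminus K_0)/\gamma_y(K)$ over $y$ equals $\pi_c(K\setminus K_0)$. So the expected error is negligible by Claims 12 and 10.

*Drawing from $\gamma_y$.* Write $(T\otimes I)y=(v_1,\dots,v_J)$ with $v_i\in\mathbb R^k$, and define the linear map
$$\Psi u=(\mathcal L(u)v_1,\dots,\mathcal L(u)v_J).$$
Applying $\Psi$ or $\Psi^T$ takes $J$ queries. Since $H(c+u)y=y-\Psi u$, a sample from $\gamma_y$ is
$$c+(I+\Psi^T\Psi)^{-1}\big(\Psi^T(y+g_1)-c+g_2\big),\tag{7}$$
where $g_1,g_2$ are independent standard Gaussian vectors.

We claim that $\Psi$ is small. Given $w\in K$, each $v_i$ is a centered Gaussian with covariance at most $21I$. Let $\Psi_i$ be the map $u\mapsto\mathcal L(u)v_i$. Then
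$$\mathbf E\|\Psi_iu\|^2\le21\|\mathcal L(u)\|_F^2,\qquad\mathbf E\,\Psi_i\Psi_i^T\preceq21\sum_{a=1}^D\mathcal L(e_a)^2=21\,\mathbf E\,\mathcal L(g)^2 .$$
So Theorem 5(1) applies with $v\le21\beta_0^2$. Except with negligible probability, $\|\Psi_i\|^2\le1/(2J)$ for all $i$, and hence $\|\Psi\|^2\le1/2$.

We replace the inverse in (7) by $\sum_{i<J}(-\Psi^T\Psi)^i$, which takes $O(J^2)$ queries. This multiplies $w-c$ by $I-(-\Psi^T\Psi)^J$, a matrix that commutes with the covariance of $\gamma_y$. When $\|\Psi\|^2\le1/2$, Claim 4, applied after whitening, bounds the error by $2^{-J}(\sqrt D+\|y\|+\|c\|)$. This has negligible expectation, since $\mathbf E\|y\|\le2\sqrt{kJ}$ and $\mathbf E\|c\|\le\sqrt k+\sqrt D$. ∎

### 3.5 Proof of Lemma 7

Lemma 13 needs two samples to begin with. We obtain them at a noise level so large that $\mu$ is invisible, and then lower the noise.

For every $s\ge1$, the map $\mathcal L/s$ is $\beta_0$-bounded and its trace is represented by $\mu/s$. After rescaling, Lemma 13 therefore applies to $N(\mu,s^2I)$. Given two independent samples $c,w_0$ from this law, run the procedure twice, independently, to get $w'$ and $w''$. Up to negligible error, $c,w_0,w',w''$ are four independent samples. Hence
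$$\frac{c+w_0}2\qquad\text{and}\qquad\frac{w'+w''}2$$
are, up to negligible error, two independent samples from $N(\mu,\frac12s^2I)$.

Start with $s=2^J$ and two samples from $N(0,s^2I)$. Each is within $\|\mu\|2^{-J}$ of $N(\mu,s^2I)$, which is negligible. After $2J$ halvings of the variance we have a sample from $N(\mu,I)$.

The errors of the stages add up to a negligible amount, which is at most $\epsilon$ when $C_1$ is large enough. The number of queries to the original map is $O(J^4\kappa)=O(\beta^2J^6)$. The remaining work consists of $\mathrm{poly}(J)$ operations on vectors of length $D$ or $k$. This proves Lemma 7 and completes the proof of Theorem 1. ∎

## 4 Proof of Theorem 3

An *algebraic algorithm* receives its input and a finite-dimensional random vector $\rho$. The vector $\rho$ has a density that does not depend on the input. Each step does one of the following.

- It forms an affine combination of earlier values, with constant coefficients.
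- It multiplies two earlier values.
- It applies a real-analytic function of one variable, such as $1/x$, $\sqrt x$ or $\log x$, at a point of its open domain.
- It branches on a Borel function of earlier values with countably many outcomes.

The second and third kinds are the *nonlinear operations*. The algorithm always halts and outputs some of its computed values. On input $[I_d\ \ M]$, write its output as $(Y_1,Y_2)$. The target law is that of $(G,GM)$ with $G\in\mathbb R^{m\times d}$. Padding the input with zero rows changes nothing.

**Step 1: finding an identity.** Each of the countably many computation paths is a straight-line program. It defines analytic functions $Y_1,Y_2$ on an open set of pairs $(\rho,M)$. Call a path together with a connected component of this set a *piece*. We claim that on some piece, $Y_2=Y_1M$ holds identically and $\partial_\rho Y_1$ is surjective at some point.

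Suppose not. Then every piece is of one of two types.

- The function $Y_2-Y_1M$ is not identically zero. Its zero set is then Lebesgue null. By Fubini's theorem, for almost every $M$, the algorithm has probability zero of ending in this piece with $Y_2=Y_1M$.
- The derivative $\partial_\rho Y_1$ is nowhere surjective. By Sard's theorem, for each $M$, the values of $Y_1$ on this piece form a null set.

Let $N_M$ be the union of the null sets of the second type. For almost every $M$, the output almost surely avoids the set $\{(Y,YM):Y\notin N_M\}$. The target law gives this set probability 1. So the total variation distance is 1, a contradiction.

**Step 2: differentiating it.** Fix such a piece and such a point $(\rho_0,M_0)$. For a computed value $v$, let $\mathcal Dv$ be its mixed second derivative at that point. This is a bilinear form in a direction $\dot\rho$ and a direction $\dot M$. It vanishes on inputs and constants, it is linear in $v$, and
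$$\mathcal D(uv)=u\,\mathcal Dv+v\,\mathcal Du+\partial_\rho u\otimes\partial_Mv+\partial_\rho v\otimes\partial_Mu,$$
$$\mathcal Df(u)=f'(u)\,\mathcal Du+f''(u)\,\partial_\rho u\otimes\partial_Mu .$$
By induction, all the forms $\mathcal Dv$ lie in the span of $2s$ forms of rank one.

Differentiating $Y_2=Y_1M$ gives
$$\big(\mathcal DY_2-(\mathcal DY_1)M_0\big)(\dot\rho,\dot M)=\big(\partial_\rho Y_1(\dot\rho)\big)\,\dot M .$$
Composing with a linear right inverse of $\partial_\rho Y_1$ turns the right side into the product of an arbitrary $m\times d$ matrix with $\dot M$. Every entry of that product thus lies in the span of $2s$ bilinear forms of rank one. ∎

## A Proofs omitted from the main body

### A.1 Proof of Claim 4

The divergence of $(I-\Delta)Y$ from $Y$ equals
$$\tfrac12\|\Delta a\|^2+\tfrac12\|\Delta\|_F^2+\sum_{i\ge2}\frac{\mathrm{Tr}\,\Delta^i}i\ \le\ \tfrac12\eta^2\|a\|^2+\tfrac32\eta^2D .$$
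Apply Pinsker's inequality. ∎

### A.2 Proof of Lemma 6

By [NN13], there is a random matrix $\Pi$ with $\tilde O(d)$ rows and $\tilde O(1)$ nonzeros per column such that $P=(\Pi X)^T\Pi X$ satisfies
$$\tfrac45X^TX\preceq P\preceq\tfrac65X^TX$$
with probability at least $1-\delta/8$.

In time $O(d^\omega)$, find a maximal set $I$ of independent columns of $P$ [IMH82], and compute the Cholesky factorization $P_{II}=LL^T$ and the inverse $L^{-1}$ by block recursion. Let $R$ equal $L^{-T}$ on the rows in $I$ and zero elsewhere, and let $R'=R^TP$.

Then $R^TPR=I$, so the eigenvalues of $A$ lie in $[\frac56,\frac54]$. Also $PRR'=P$ and $\ker P=\ker X$, so $XRR'=X$.

Finally, compute $X(RG_0)$ for a Gaussian matrix $G_0$ with $O(\Lambda)$ columns, as in [DMMW12]. By the $\chi^2$ tail bound, its rescaled squared row norms are valid choices of $\ell_j$ with probability at least $1-\delta/8$. If $\sum_j\ell_j>3d$ the algorithm stops, so the time bound of Theorem 1 always holds. ∎

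### A.3 CountGauss with $\tilde O(d^2\sqrt m)$ buckets

Take $d=1$, $u=n^{-1/2}\mathbf 1$, $m=n^2$ and $B=\Theta(n\log^4n)$. For constant $\delta$, these parameters satisfy the hypotheses of [KPW16, Theorem 1].

With probability $1-o(1)$, at least $n^{0.9}$ buckets of the CountSketch $S$ contain exactly two coordinates. Given the buckets, each of these contributes $0$ or $4/n$ to $\|Su\|^2$, independently and with equal probability. Hence
$$\Pr\big[\,|\|Su\|^2-1|\le n^{-3/4}\big]=O(n^{1/4-0.45})+o(1)=o(1).$$

For a Gaussian $G'\in\mathbb R^{m\times B}$, the quantity $\|G'Su\|^2/m$ has the law of $\|Su\|^2\chi_m^2/m$, and $\chi_m^2/m$ has standard deviation $\sqrt2/n$. So the event $|\|y\|^2/m-1|\le n^{-0.9}$ has probability $o(1)$ for $y=G'Su$ and probability $1-o(1)$ for $y=Gu$. The total variation distance tends to 1. ∎

## References

[ADV+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.

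[BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[Bor74] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.

[CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[Der23] M. Dereziński. Algorithmic Gaussianization through sketching: converting data into sub-gaussian random designs. COLT, 2023.

[DMMW12] P. Drineas, M. Magdon-Ismail, M. W. Mahoney, D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. JMLR, 2012.

[IMH82] O. H. Ibarra, S. Moran, R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. J. Algorithms, 1982.

[KPW16] M. Kapralov, V. K. Potluru, D. P. Woodruff. How to fake multiply by a Gaussian matrix. ICML, 2016. arXiv:1606.05732.

[LR83] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci., 1983.

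[Lüs94] M. Lüscher. A new approach to the problem of dynamical quarks in numerical simulations of lattice QCD. Nucl. Phys. B, 1994.

[LW21] Y. Li, D. P. Woodruff. The product of Gaussian matrices is close to Gaussian. RANDOM, 2021.

[MW17] C. Musco, D. P. Woodruff. Is input sparsity time possible for kernel low-rank approximation? NeurIPS, 2017.

[NN13] J. Nelson, H. L. Nguyễn. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS, 2013.

[OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[PSV26] N. S. Pillai, A. Smith, V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

[Str73] V. Strassen. Vermeidung von Divisionen. J. Reine Angew. Math., 1973.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

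[WP81] D. H. Weingarten, D. N. Petcher. Monte Carlo integration for lattice gauge theories with fermions. Phys. Lett. B, 1981.
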